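# Data-Driven Model Order Reduction of Nonlinear Systems with Noisy Data: Near-Optimal Closeness under a Contraction Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**—A reduced-order model (ROM) is useful for formal controller synthesis only if the original system can be made to follow it closely. For unknown nonlinear systems, the construction of Samari, Sandberg, Johansson, and Lavaei gives linear ROMs and an upper bound on the output error, but no indication of how small this error could be. We work in the same setting, with a known dictionary, a measured state, and bounded noise on the derivative data, and we leave the input unconstrained. We first give a data-dependent matrix inequality that is necessary and sufficient, up to an arbitrarily small margin, for a class of quadratic simulation functions. It admits nonlinear ROMs and recovers the guarantees of the earlier design theorem up to the same margin. Our main result assumes that a contraction version of this inequality holds for the whole dictionary and that the data do not exhaust the noise bound. Along every trajectory of every ROM, from matched initial states and within a convex operating set, an explicit static interface function is then optimal up to a computable factor. The benchmark is the smallest error achievable on the least favorable data-consistent system by an input that knows both the model and the future. The factor does not depend on the ROM, its input, or the horizon. If the contraction condition holds globally, we also construct a nonlinear ROM, of order equal to the number of inputs, whose error bound is linear in the noise amplitude and the ROM input.

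**Index Terms**—Model order reduction, noisy data, simulation functions, interface functions, fundamental limits

## I. Introduction

### A. Motivation

Formal synthesis tools handle logic specifications only for models with few state variables. Hierarchical control therefore designs the controller for a reduced-order model (ROM) and transfers it to the original system through an interface function. A simulation function (SF) bounds the resulting output error [2], [3]. The specification has to be tightened by this bound, so its size decides whether the approach is usable.

Samari, Sandberg, Johansson, and Lavaei [1, Theorem 2] construct a linear ROM, a quadratic SF, and an interface function for an unknown nonlinear system from one noisy experiment. Their semidefinite program (SDP) is a sufficient condition that treats uncancelled nonlinearities as bounded disturbances. Its error bound can therefore stay large when the noise vanishes and the ROM is at rest. When the bound is large, one cannot tell whether the cause is the ROM, the data, or the design method. This paper addresses that question by proving upper and lower bounds in terms of the same data-dependent quantity.

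### B. Related Studies

Data-driven ROMs with SFs were introduced for noise-free linear systems in [4]. They were extended to nonlinear systems with noisy data in [1], and to disturbed discrete-time linear systems in [5]. These works give sufficient conditions for linear ROMs, and [1] names nonlinear ROMs as an open direction. For known models, [6] builds nonlinear abstractions from invariance equations. Its use of equilibrium manifolds [6, Remark 5] is the model-based counterpart of our Corollary 2.

Several of our tools come from data-driven and robust control. The representation of a closed loop through data is due to [7]. Nonconservative designs for linear systems were obtained from a matrix S-lemma [8] and from Petersen's lemma [9]. Sufficient conditions for enforcing contraction from data appear in [10], and averaging a multiplier along a path follows [11]. The role of consistent systems that lose actuation in a given direction was identified in [12]. Our necessity argument is in the spirit of [13].

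Worst-case optimal tracking from data is studied for linear systems in [14]. Comparison with a controller that knows the future is the viewpoint of competitive control [15], developed there for known linear models and quadratic costs. Bounding an error from both sides by a weak norm of a residual is standard in a posteriori error analysis [16]. We know of no such equivalence for data-driven SF-based reduction.

### C. Original Contributions

Throughout, the dictionary is complete, the output is the state, and the input is unconstrained.

(i) We characterize, up to an arbitrarily small margin, the quadratic SFs that satisfy an incremental dissipation inequality for all data-consistent systems (Theorem 1). The ROM may be nonlinear, and no rank condition is imposed on the input data. Up to that margin, the result contains [1, Theorem 2] (Corollary 1).

(ii) Under a contraction condition and a checkable slack condition on the noise, we bound the error of an explicit interface function by a filtered residual of the ROM, plus a term for any nonlinearities left out of the contraction condition. The same residual bounds the best achievable error from below. If no nonlinearity is left out, the interface function is optimal up to an explicit factor (Theorem 2).

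(iii) If these conditions hold on $\mathbb R^n$ for the whole dictionary, we construct a nonlinear ROM whose error bound has no term independent of both the noise and the ROM input (Corollary 2).

In the example of Section V, our bound tends to zero with the noise and the ROM input, while every bound from [1, Theorem 2] is at least one.

### D. Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, and $|\cdot|_\infty$ for the essential supremum of the norm of a signal. The Jacobian of $f$ is $\partial f$. The symbols $\succ$ and $\succeq$ denote the usual orderings of symmetric matrices, and $\star$ marks a block determined by symmetry. Stacked column vectors are written $(a,b)$.

## II. Problem Formulation

### A. Nonlinear Control Systems

**Definition 1 (ct-NCS).** A continuous-time nonlinear control system has the form
$$
\Sigma:\quad \dot x=A\mathcal D(x)+Bu,\qquad y=x, \tag{1}
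$$
with $u\in\mathbb R^m$ and $x\in X$, where $X\subseteq\mathbb R^n$ is closed and convex with nonempty interior. The dictionary $\mathcal D(x)=(x,\mathcal N(x))\in\mathbb R^d$ is known and continuously differentiable, and its Jacobian is bounded on $X$. The matrices $A$ and $B$ are unknown. A trajectory is an absolutely continuous solution with values in $X$, driven by a locally integrable input.

### B. Reduced-Order Models

**Definition 2 (ct-ROM).** A continuous-time ROM has the form
$$
\hat\Sigma:\quad \dot{\hat x}=\hat f(\hat x,\hat u),\qquad \hat y=\mathcal R(\hat x), \tag{2}
$$
with compact state and input sets $\hat X$ and $\hat U$, continuous $\hat f$, and continuously differentiable $\mathcal R$ satisfying $\mathcal R(\hat X)\subseteq X$. Only trajectories that stay in $\hat X$ are considered.

We use the abbreviations
$$
z:=\mathcal R(\hat x),\qquad v:=\partial\mathcal R(\hat x)\hat f(\hat x,\hat u),\qquad e:=x-z,
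$$
so that $\dot z=v$ along trajectories. The ROMs of [1] have $\hat f=\hat A\hat x+\hat B\hat u$ and $\mathcal R(\hat x)=R\hat x$.

### C. Simulation Functions

**Definition 3 (SF, after [1]).** A continuously differentiable function $\mathcal S$ on $X\times\hat X$ is an SF from $\hat\Sigma$ to $\Sigma$, with constants $\alpha,\kappa>0$ and $\rho,\eta\ge0$, if for all $x,\hat x,\hat u$ there is an input $u$ such that
$$
\alpha|e|^2\le\mathcal S,\qquad \mathscr L\mathcal S\le-\kappa\mathcal S+\rho|\hat u|^2+\eta. \tag{3}
$$
Here $\mathscr L\mathcal S$ is the derivative along (1) and (2). A map that supplies $u$ is an interface function.

Integrating (3), as in [1, Theorem 1], gives
$$
|e(t)|\le\sqrt{\frac{\mathcal S(x(0),\hat x(0))}{\alpha}+\frac{\rho|\hat u|_\infty^2+\eta}{\alpha\kappa}} \tag{4}
$$
for as long as $x$ stays in $X$.

> **Problem 1.** Using only noisy data from (1), construct SFs and interface functions for possibly nonlinear ROMs. Determine how the resulting error compares with the smallest error that any input can achieve.

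## III. Data-Driven Framework

### A. Data Collection and Underlying Assumptions

An experiment provides $T$ samples. The columns of $\mathbb U\in\mathbb R^{m\times T}$, $\mathbb D\in\mathbb R^{d\times T}$, and $\mathbb X^+\in\mathbb R^{n\times T}$ hold the inputs, the values of $\mathcal D(x)$, and the approximate state derivatives. Each pair $(A,B)$ determines a noise matrix $\mathbb E:=A\mathbb D+B\mathbb U-\mathbb X^+$.

**Assumption 1 (On $\mathbb E$).** The true system satisfies $\mathbb E\mathbb E^\top\preceq\Lambda$ for a known $\Lambda\succeq0$.

**Assumption 2 (On the Collected Data).** $\operatorname{rank}(\mathbb D)=d$.

Let $\mathcal C$ be the set of all pairs $(A,B)$ with $\mathbb E\mathbb E^\top\preceq\Lambda$. We call them *consistent*. Define $\lambda:=\|\Lambda\|$ and
$$
\begin{aligned}
G&:=\mathbb D^\top(\mathbb D\mathbb D^\top)^{-1}, & Q&:=I-G\mathbb D, & F&:=\mathbb X^+G,\\
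Z&:=\mathbb X^+Q, & \Omega&:=\Lambda-ZZ^\top.
\end{aligned}
$$
Since $Q$ is the orthogonal projector onto $\ker\mathbb D$,
$$
\mathbb DZ^\top=0,\quad ZG=0,\quad \mathbb X^+Z^\top=ZZ^\top,\quad G^\top G=(\mathbb D\mathbb D^\top)^{-1}. \tag{5}
$$
Moreover, every $g\in\mathbb R^T$ satisfies
$$
A\mathbb Dg+B\mathbb Ug=(\mathbb X^++\mathbb E)g. \tag{6}
$$

**Remark 1 (On Assumption 2).** In [1], the stacked matrix $\mathbb H:=[\mathbb U^\top\ \mathbb D^\top]^\top$ must have full row rank. Assumption 2 is weaker and cannot be dropped. Indeed, if $c^\top\mathbb D=0$, then $(A+kc^\top,B)$ is consistent for every $k$ whenever $(A,B)$ is. An SF $e^\top Pe$ with $P\succ0$ and one interface function for all of $\mathcal C$ then forces $c^\top\mathcal D(x)=0$ wherever $e\neq0$, and hence on $X$. So either $c=0$ or the dictionary is redundant.

### B. Data-Driven Construction of SFs

The first lemma bounds the drift in a direction $p$ for all consistent systems. It also produces a consistent system on which no input affects that direction.

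**Lemma 1 (Least Favorable System).** Let Assumptions 1 and 2 hold, and let $p\in\mathbb R^n$ and $\omega\in\mathbb R^d$.

(i) For $\mu>0$ and $u=\mathbb U(G\omega-\mu Z^\top p)$, every consistent pair satisfies
$$
2p^\top(A\omega+Bu)\le2p^\top F\omega+\mu\,p^\top\Omega p+\mu^{-1}|G\omega|^2. \tag{7}
$$

(ii) If $p\ne0$ and $p^\top\Omega p\ge0$, there are a consistent pair and a unit vector $h$ such that
$$
p^\top B=0,\qquad p^\top A=p^\top F+\sqrt{p^\top\Omega p}\;h^\top G,\qquad h^\top G\omega=|G\omega|. \tag{8}
$$

*Proof.* (i) Put $g=G\omega-\mu Z^\top p$. By (5),
$$
\mathbb Dg=\omega,\qquad \mathbb X^+g=F\omega-\mu ZZ^\top p,\qquad |g|^2=|G\omega|^2+\mu^2|Z^\top p|^2.
$$
Combining these identities with (6) and with $2p^\top\mathbb Eg\le\mu p^\top\Lambda p+\mu^{-1}|g|^2$ gives (7).

(ii) Let $N$ be the orthogonal projector onto $\ker\mathbb H$, and put $E_0:=-\mathbb X^+N$. The true noise matrix, multiplied on the right by $N$, equals $E_0$. Hence $\Delta:=\Lambda-E_0E_0^\top\succeq0$.

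Choose a unit vector $h$ in the range of $\mathbb D^\top$ with $h^\top G\omega=|G\omega|$. Set $s:=\sqrt{p^\top\Omega p}$ and $c:=sh-Z^\top p$. The two terms of $c$ are orthogonal, so $|c|^2=p^\top\Lambda p$. Since $Nh=0$ and $NQ=N$, we have $Nc=E_0^\top p$. Thus $c_1:=(I-N)c$ satisfies $|c_1|^2=p^\top\Delta p$. Define
$$
E_1:=\frac{\Delta p\,c_1^\top}{p^\top\Delta p},\qquad E:=E_0+E_1,
$$
with $E_1:=0$ if $p^\top\Delta p=0$. Then $E_0E_1^\top=0$, and the Cauchy–Schwarz inequality gives $E_1E_1^\top\preceq\Delta$. Therefore $EE^\top\preceq\Lambda$. Also, $E^\top p=c$.

Because $(\mathbb X^++E)N=0$, there is a matrix $S_0$ with $S_0\mathbb H=\mathbb X^++E$. Furthermore,
$$
p^\top S_0\mathbb H=p^\top\mathbb X^++c^\top=w^\top\mathbb H,\qquad w^\top:=[\,0\quad p^\top F+sh^\top G\,].
$$
The matrix $[B\ A]:=S_0+p(w^\top-p^\top S_0)/|p|^2$ satisfies $[B\ A]\mathbb H=S_0\mathbb H$, so it is consistent. It also satisfies $p^\top[B\ A]=w^\top$, which is (8). ∎

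Next, choose a splitting $\mathcal D=\mathcal D_0+b$, where $\mathcal D_0$ is continuously differentiable with bounded Jacobian on $X$ and $b$ is bounded on $X$. The part $\mathcal D_0$ is handled through its slope, and $b$ through its size. The treatment in [1] corresponds to $\mathcal D_0(x)=(x,0)$ on a compact set. The opposite choice is $b=0$. Let $\mathcal J$ be the closure of $\partial\mathcal D_0(X)$, which is compact.

We collect the signals that drive the error in a continuous vector $\xi(x,\hat x,\hat u)\in\mathbb R^\ell$ such that
$$
M_1\xi=\mathcal D_0(z)+b(x),\qquad M_2\xi=v \tag{9}
$$
for constant matrices $M_1,M_2$. One can always take $\xi$ to be the stack of the two right-hand sides.

**Theorem 1 (Data-Driven Design).** Let Assumptions 1 and 2 hold. Let $\kappa>0$, $\Pi\succ0$, $P:=\Pi^{-1}$, and $\Gamma=\Gamma^\top$. Consider the following statements.

(a) There is a continuous function $\mu:\mathcal J\to(0,\infty)$ such that, for all $J\in\mathcal J$,
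$$
\begin{bmatrix}
FJ\Pi+\Pi J^\top F^\top+\kappa\Pi+\mu(J)\Omega & FM_1-M_2 & \Pi J^\top\\
\star&-\Gamma&M_1^\top\\
\star&\star&-\mu(J)\mathbb D\mathbb D^\top
\end{bmatrix}\preceq0. \tag{10}
$$

(b) For every consistent pair, all $x,z\in X$, and all $\xi\in\mathbb R^\ell$, there is an input $u$, which may depend on the pair, such that, with $e=x-z$,
$$
2e^\top P\big[A(\mathcal D_0(x)-\mathcal D_0(z)+M_1\xi)+Bu-M_2\xi\big]\le-\kappa e^\top Pe+\xi^\top\Gamma\xi. \tag{11}
$$

Then (a) implies (b). Conversely, for every $\epsilon\in(0,\kappa)$, (b) implies (a) with $\kappa-\epsilon$ and $\Gamma+\epsilon I$ in place of $\kappa$ and $\Gamma$.

If (a) holds and a ROM satisfies (9) with $\xi^\top\Gamma\xi\le\rho|\hat u|^2+\eta$, then $\mathcal S=e^\top Pe$ is an SF to every consistent system, with $\alpha=\lambda_{\min}(P)$. A common interface function is
$$
u=\mathbb U\big(G\mathcal D(x)-\bar\mu Z^\top Pe\big),\qquad \bar\mu:=\int_0^1\mu\big(\partial\mathcal D_0(z+se)\big)\,\mathrm ds. \tag{12}
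$$

*Proof.* Assume (a), and put $\bar J:=\int_0^1\partial\mathcal D_0(z+se)\,\mathrm ds$, so that $\mathcal D_0(x)-\mathcal D_0(z)=\bar Je$. The matrix in (10) is affine in $(J,\mu)$, so (10) also holds at $(\bar J,\bar\mu)$. Set $p=Pe$ and $\omega=\bar J\Pi p+M_1\xi$. A Schur complement and (5) give
$$
2p^\top(F\omega-M_2\xi)+\bar\mu\,p^\top\Omega p+\bar\mu^{-1}|G\omega|^2\le-\kappa p^\top\Pi p+\xi^\top\Gamma\xi.
$$
By Lemma 1(i), inequality (11) holds with $u=\mathbb U(G\omega-\bar\mu Z^\top p)$. Under (9), we have $\omega=\mathcal D(x)$, this input is (12), and the left-hand side of (11) is $\mathscr L\mathcal S$. This proves (b) and the last assertion.

Now assume (b). We claim that, for $J\in\mathcal J$, $p^\top\Omega p\ge0$, any $\xi$, and $\omega:=J\Pi p+M_1\xi$,
$$
2p^\top(F\omega-M_2\xi)+2\sqrt{p^\top\Omega p}\,|G\omega|+\kappa p^\top\Pi p\le\xi^\top\Gamma\xi. \tag{13}
$$
For $p=0$, this is (11) with $x=z$. For $p\ne0$, take $z$ in the interior of $X$ and $x=z+t\Pi p$ with $t>0$ small, and replace $\xi$ by $t\xi$. Apply (11) to the system given by Lemma 1(ii) for $p$ and the vector $\mathcal D_0(x)-\mathcal D_0(z)+tM_1\xi$. The input drops out because $p^\top B=0$. Dividing by $t^2$ and letting $t\downarrow0$ gives (13) at $J=\partial\mathcal D_0(z)$. These Jacobians are dense in $\mathcal J$, so the claim follows.

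Fix $J$, and consider the following quadratic forms in $(p,\xi,w)$, where $w\in\mathbb R^d$:
$$
\begin{aligned}
q_0&:=2p^\top(F\omega-M_2\xi)+2w^\top\omega+(\kappa-\epsilon)p^\top\Pi p-\xi^\top(\Gamma+\epsilon I)\xi,\\
q_1&:=p^\top\Omega p-|\mathbb D^\top w|^2.
\end{aligned}
$$
If $q_1\ge0$, then $w^\top\omega=(\mathbb D^\top w)^\top G\omega\le\sqrt{p^\top\Omega p}\,|G\omega|$, and $p=0$ forces $w=0$. By (13), $q_0<0$ at every nonzero point with $q_1\ge0$. By compactness, this remains true after a small positive definite form is added to $q_0$.

If $q_1$ takes a positive value, the S-lemma [17] now gives $\mu_J\ge0$ such that $q_0+\mu_Jq_1$ is negative definite. Otherwise $q_1$ is negative semidefinite, and Finsler's lemma gives the same conclusion for large $\mu_J$. Restricting to $p=0$ and $\xi=0$ shows that $\mu_J>0$.

The matrix of $q_0+\mu_Jq_1$ is the one in (10), with the modified $\kappa$ and $\Gamma$. Since the inequality is strict, $\mu_J$ also works in a neighborhood of $J$. Since it is affine in $\mu$, a partition of unity on $\mathcal J$ combines finitely many such constants into a continuous multiplier. ∎

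**Corollary 1 (Comparison with [1]).** Suppose that, for a compact $X$, [1, Theorem 2] applies and returns a linear ROM, a matrix $\Pi$, and constants $\kappa,\rho,\eta$. For every $\epsilon\in(0,\kappa)$, Theorem 1 with $\mathcal D_0(x)=(x,0)$ certifies the same SF for the same ROM, with constants
$$
\kappa-\epsilon,\qquad\rho+\epsilon,\qquad\eta+\epsilon\big(\max_X|\mathcal N|^2+\max_{\hat X}|\hat x|^2\big).
$$

*Proof.* Take $\xi=(\mathcal N(x),\hat x,\hat u)$, with $M_1\xi=(R\hat x,\mathcal N(x))$ and $M_2\xi=R(\hat A\hat x+\hat B\hat u)$. The constant in [1] has the form $\eta=\gamma_1\max_X|\mathcal N|^2+\gamma_2\max_{\hat X}|\hat x|^2$. Before these two maxima are taken, the proof of [1, Theorem 2] establishes (11) with $\Gamma=\operatorname{diag}(\gamma_1I,\gamma_2I,\rho I)$. That derivation uses only the consistency of $(A,B)$ and treats $e,\mathcal N,\hat x,\hat u$ as arbitrary vectors. Hence (b) holds, and Theorem 1 applies. Since $\mathcal D_0$ is linear, neither the convexity of $X$ nor the inclusion $R\hat X\subseteq X$ is needed here. ∎

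### C. Near-Optimal Interface Functions

Theorem 1 is exact within a class of certificates. We now compare with all inputs, whether or not they come with a certificate. For a ROM output $z(\cdot)$, define
$$
\varepsilon^\star(t):=\sup_{(A,B)\in\mathcal C}\ \inf_{x(\cdot)}\ \max_{0\le s\le t}|x(s)-z(s)|, \tag{14}
$$
where the infimum runs over all trajectories of $(A,B)$ on $[0,t]$, and $\inf\emptyset=\infty$. The input and the initial state may thus depend on the model and on the whole of $z$. No static, dynamic, or adaptive interface that keeps the state in $X$ can guarantee an error below $\varepsilon^\star(t)$ on all of $\mathcal C$.

**Assumption 3 (Slack in the Noise Bound).** $\lambda>0$ and $\theta:=\lambda_{\max}(\Omega)/\lambda>0$.

**Remark 2 (On Assumption 3).** The number $\theta$ is computed from the data and is at most one. Suppose that $\Lambda=\lambda I$ and that the true $B$ has rank less than $n$. A unit vector $p$ with $p^\top B=0$ satisfies $Z^\top p=-Q\mathbb E^\top p$, where $\mathbb E$ is the true noise. Hence $\theta\ge1-\|\mathbb E\|^2/\lambda$, and the assumption holds whenever the noise bound is strict.

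We measure how far a dictionary value $\omega$ and a velocity $v$ are from being reproducible by the data through
$$
\varphi(\omega,v)^2:=\min_{g:\ \mathbb Dg=\omega}\big(|\mathbb X^+g-v|^2+\lambda|g|^2\big). \tag{15}
$$
Such regularized problems are common in data-driven control [18]. Write $g=G\omega+k$ with $k\in\ker\mathbb D$, and put $r:=F\omega-v$ and $W:=(\lambda I+ZZ^\top)^{-1}$. The cost becomes $|r+Zk|^2+\lambda|k|^2+\lambda|G\omega|^2$. The minimizer and the minimum are therefore
$$
g_*(\omega,v)=G\omega-Z^\top Wr,\qquad \varphi(\omega,v)^2=\lambda|G\omega|^2+\lambda r^\top Wr. \tag{16}
$$
In particular, $g_*$ is linear and $\varphi$ is a seminorm.

The next lemma shows that one input reduces the velocity mismatch to order $\varphi$ on all consistent systems. Together with Lemma 1(ii), it also shows that a mismatch of this order is unavoidable on one of them.

**Lemma 2 (Two-Sided Residual Bound).** Let Assumptions 1–3 hold, and fix $(\omega,v)$.

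(i) Every consistent pair satisfies $|A\omega+B\mathbb Ug_*(\omega,v)-v|\le\sqrt2\,\varphi(\omega,v)$.

(ii) There is a unit vector $p$ with $p^\top\Omega p\ge0$ and
$$
p^\top(F\omega-v)+\sqrt{p^\top\Omega p}\,|G\omega|\ge\frac{\sqrt\theta}{3}\,\varphi(\omega,v).
$$

*Proof.* By (6), the norm in (i) is at most $|\mathbb X^+g_*-v|+\sqrt\lambda|g_*|\le\sqrt2\,\varphi$.

For (ii), let $\delta$ be the maximum of the left-hand side over the unit vectors of the cone $\mathcal K:=\{p:p^\top\Omega p\ge0\}$. Since $\mathcal K$ is symmetric,
$$
|p^\top r|+\sqrt{p^\top\Omega p}\,|G\omega|\le\delta|p|\qquad\text{for all }p\in\mathcal K. \tag{17}
$$
Put $\varrho:=\sqrt{\lambda r^\top Wr}$ and $q:=\lambda Wr/\varrho$, with $q:=0$ if $r=0$. Then $q^\top r=\varrho$ and $\lambda|q|^2+|Z^\top q|^2\le\lambda$. Hence $|q|\le1$ and $q^\top\Omega q\ge-\lambda$.

Choose a unit vector $p_0$ with $\Omega p_0=\theta\lambda p_0$ and $p_0^\top q\ge0$. The vector $p_1:=q+p_0/\sqrt\theta$ lies in $\mathcal K$, because
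$$
p_1^\top\Omega p_1=q^\top\Omega q+2\sqrt\theta\,\lambda\,p_0^\top q+\lambda\ge0.
$$
Applying (17) to $p_1$ and $p_0$ gives
$$
\begin{aligned}
\varphi\le\varrho+\sqrt\lambda|G\omega|
&\le|p_1^\top r|+\frac{|p_0^\top r|+\sqrt{\theta\lambda}\,|G\omega|}{\sqrt\theta}\\
&\le\Big(1+\frac2{\sqrt\theta}\Big)\delta\le\frac{3\delta}{\sqrt\theta}.\qquad\blacksquare
\end{aligned}
$$

The pointwise residual $\varphi(\mathcal D(z),v)$ cannot bound the error from below, since a fast oscillation of small amplitude has a large velocity but causes little error. We therefore filter before applying $\varphi$. For $a>0$, define
$$
\psi(t):=\int_0^t\mathrm e^{-a(t-s)}\big(\mathcal D(z(s)),v(s)\big)\,\mathrm ds,\qquad
\iota(t):=\max_{0\le s\le t}\varphi(\psi(s)). \tag{18}
$$
This quantity depends only on $a$, the data, and the ROM trajectory.

**Theorem 2 (Near-Optimal Closeness).** Let Assumptions 1–3 hold. Suppose that $\kappa>0$, $\Pi\succ0$, and a continuous $\mu:\mathcal J\to(0,\infty)$ satisfy the contraction condition
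$$
\begin{bmatrix}
FJ\Pi+\Pi J^\top F^\top+\kappa\Pi+\mu(J)\Omega&\Pi J^\top\\
\star&-\mu(J)\mathbb D\mathbb D^\top
\end{bmatrix}\preceq0\qquad\text{for all }J\in\mathcal J. \tag{19}
$$
Put $P:=\Pi^{-1}$, $\mu_{\max}:=\max_{\mathcal J}\mu$, and
$$
\chi:=\sqrt{\frac{\lambda_{\max}(\Pi)}{\lambda_{\min}(\Pi)}},\qquad
\beta:=\sup_{x,x'\in X}\varphi\big(b(x)-b(x'),0\big).
$$
Choose
$$
a\ge\sup_{J\in\mathcal J\cup\partial\mathcal D(X)}\big(\|FJ\|+\sqrt\lambda\|GJ\|\big)+\mu_{\max}\big(\|ZZ^\top P\|+\sqrt\lambda\|Z^\top P\|\big),
$$
and let $C_0:=\sqrt2\,(1+4\chi a/\kappa)$. With $\bar\mu$ as in (12), define the interface function
$$
u=\mathbb U\Big(G\mathcal D(x)-\bar\mu Z^\top Pe-Z^\top W\big[F(\mathcal D_0(z)+b(x))-v\big]\Big). \tag{20}
$$
Then the following hold along every trajectory of every ct-ROM.

(i) Every consistent system driven by (20) satisfies, for as long as its state stays in $X$,
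$$
|e(t)|\le\chi\mathrm e^{-\kappa t/2}|e(0)|+C_0\,\iota(t)+\frac{2\sqrt2\,\chi}{\kappa}\,\beta. \tag{21}
$$

(ii) The best achievable error satisfies
$$
\varepsilon^\star(t)\ge\frac{\sqrt\theta}{9}\,\iota(t). \tag{22}
$$

In particular, if $b=0$ and $x(0)=\hat y(0)$, then on the same time interval
$$
|y(t)-\hat y(t)|\le\frac{9C_0}{\sqrt\theta}\,\varepsilon^\star(t). \tag{23}
$$

*Proof.* (i) Fix a consistent pair with noise matrix $\mathbb E$. Put
$$
\omega:=\mathcal D_0(z)+b(x)=\mathcal D(z)+b(x)-b(z).
$$
With $\bar J$ as in the proof of Theorem 1, we have $\mathcal D(x)=\bar Je+\omega$. Thus (20) reads $u=\mathbb Ug$, where
$$
g=(G\bar J-\bar\mu Z^\top P)e+g_*(\omega,v),\qquad \mathbb Dg=\mathcal D(x).
$$
By (6), $\dot e=A_c(t)e+\Phi(\omega,v)$, with
$$
A_c:=(\mathbb X^++\mathbb E)(G\bar J-\bar\mu Z^\top P),\qquad
\Phi(\omega,v):=(\mathbb X^++\mathbb E)g_*(\omega,v)-v.
$$
The map $\Phi$ is linear and does not depend on time. Lemma 2(i) gives $|\Phi|\le\sqrt2\,\varphi$. The choice of $a$ and the convexity of norms give $\|A_c(t)\|\le a$.

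For an arbitrary $w\in\mathbb R^n$, apply Lemma 1(i) with the direction $Pw$, the vector $\bar Jw$, and the multiplier $\bar\mu$. Together with the Schur complement of (19) at $(\bar J,\bar\mu)$, this gives $2w^\top PA_cw\le-\kappa w^\top Pw$. The transition matrix of $A_c(\cdot)$ from time $s$ to time $t\ge s$ therefore has norm at most $\chi\mathrm e^{-\kappa(t-s)/2}$.

Define the corrector $\zeta:=\Phi(\psi)$, which is used only in the analysis. By linearity and (18),
$$
\dot\zeta=-a\zeta+\Phi(\mathcal D(z),v),\qquad \zeta(0)=0,\qquad |\zeta(s)|\le\sqrt2\,\iota(t)\quad(s\le t).
$$
The corrected error $\tilde e:=e-\zeta$ satisfies
$$
\dot{\tilde e}=A_c\tilde e+(A_c+aI)\zeta+\Phi\big(b(x)-b(z),0\big).
$$
On $[0,t]$, the forcing term has norm at most $\sqrt2\,(2a\iota(t)+\beta)$. Variation of constants yields
$$
|\tilde e(t)|\le\chi\mathrm e^{-\kappa t/2}|e(0)|+\frac{2\sqrt2\,\chi}{\kappa}\big(2a\iota(t)+\beta\big).
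$$
Adding the bound on $|\zeta(t)|$ proves (21).

(ii) Fix $t'\le t$, and write $\psi(t')=(\omega',v')$. Take the unit vector $p$ of Lemma 2(ii) for $(\omega',v')$, and then the consistent pair of Lemma 1(ii) for $p$ and $\omega'$. They satisfy
$$
p^\top B=0,\qquad p^\top(A\omega'-v')\ge\frac{\sqrt\theta}{3}\,\varphi(\psi(t')). \tag{24}
$$
Since $p^\top\Omega p\le\lambda$, identity (8) gives $\|p^\top A\,\partial\mathcal D(x)\|\le a$ on $X$. By convexity of $X$, the function $p^\top A\mathcal D$ is $a$-Lipschitz on $X$.

Let $x(\cdot)$ be any trajectory of this system, and let $\varepsilon$ be the maximum of $|e|=|x-z|$ on $[0,t]$. Whatever the input is, $p^\top\dot x=p^\top A\mathcal D(x)$. Therefore
$$
p^\top(A\omega'-v')=\int_0^{t'}\mathrm e^{-a(t'-s)}\Big[p^\top\dot e-p^\top A\big(\mathcal D(x)-\mathcal D(z)\big)\Big]\mathrm ds.
$$
After integration by parts, the first term equals
$$
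p^\top e(t')-\mathrm e^{-at'}p^\top e(0)-a\int_0^{t'}\mathrm e^{-a(t'-s)}p^\top e(s)\,\mathrm ds,
$$
which has magnitude at most $2\varepsilon$. By the Lipschitz bound, the second term has magnitude at most $\varepsilon$. Thus (24) gives $\sqrt\theta\,\varphi(\psi(t'))\le9\varepsilon$. Taking the infimum over trajectories and then the maximum over $t'$ proves (22).

Finally, $b=0$ gives $\beta=0$, so (23) follows from (21) and (22). ∎

**Remark 3 (On the Use of $\iota$).** The interface function (20) is static and does not use the filter (18). The triangle inequality gives the a priori bound
$$
\iota(t)\le a^{-1}\max_{\hat X\times\hat U}\varphi(\mathcal D(z),v),
$$
which involves only the low-dimensional sets of the ROM. If the tube (21) around $z$ lies in the interior of $X$, the state never leaves $X$. For $b=0$ and $X=\mathbb R^n$, Theorem 2 gives $\sqrt\theta\,\iota/9\le\varepsilon^\star\le C_0\iota$. In that case, minimizing the worst-case value of $\iota$ over any family of ROMs selects a member that is optimal up to the factor in (23).

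### D. Data-Driven Construction of Nonlinear ct-ROMs

For $\hat x\in\mathbb R^m$, define
$$
g_0(x,\hat x):=G\mathcal D(x)-\mu_{\max}Z^\top Px+Q\mathbb U^\top\hat x.
$$

**Corollary 2 (A ct-ROM of Order $m$).** Let the hypotheses of Theorem 2 hold with $X=\mathbb R^n$ and $b=0$. Then the equation $\mathbb X^+g_0(x,\hat x)=0$ has a unique solution $x=\mathcal R(\hat x)$, and $\mathcal R$ is continuously differentiable. For the ROM $\dot{\hat x}=\hat u$, $\hat y=\mathcal R(\hat x)$, the interface function (20) with $e(0)=0$ guarantees on every consistent system that
$$
|e(t)|\le\frac{C_0}{a}\Big(\sqrt\lambda\max_{\hat x\in\hat X}|g_0(\mathcal R(\hat x),\hat x)|+\frac{2\chi}{\kappa}\|Z\mathbb U^\top\|\,|\hat u|_\infty\Big). \tag{25}
$$
If $\mathbb H$ has full row rank, then for every equilibrium $(x_e,u_e)$ of a consistent system there is a unique $\hat x_e\in\mathbb R^m$ with $\mathbb Ug_0(x_e,\hat x_e)=u_e$, and
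$$
|x_e-\mathcal R(\hat x_e)|\le\frac{2\chi}{\kappa}\sqrt\lambda\,|g_0(x_e,\hat x_e)|.
$$

*Proof.* Write $\mathbb X^+g_0=f_0(x)+Z\mathbb U^\top\hat x$, where $f_0(x):=F\mathcal D(x)-\mu_{\max}ZZ^\top Px$. The first diagonal block of (19) gives
$$
FJ\Pi+\Pi J^\top F^\top+\kappa\Pi\preceq\mu_{\max}ZZ^\top.
$$
Hence $P\,\partial f_0+\partial f_0^\top P\preceq-\kappa P$. Integrating along segments gives
$$
|x-x'|\le\frac{2\chi}{\kappa}|f_0(x)-f_0(x')|. \tag{26}
$$
Thus $f_0$ is an injective local diffeomorphism with closed range, so it is a diffeomorphism of $\mathbb R^n$. This defines $\mathcal R$ and shows that $\|\partial\mathcal R\|\le(2\chi/\kappa)\|Z\mathbb U^\top\|$.

At $z=\mathcal R(\hat x)$, we have $\mathbb Dg_0=\mathcal D(z)$ and $\mathbb X^+g_0=0$. By (15), $\varphi(\mathcal D(z),v)\le\sqrt\lambda|g_0|+|v|$. Now (25) follows from (18) and (21).

If $\mathbb H$ has full row rank, then $\mathbb UQ\mathbb U^\top$ is invertible, which determines $\hat x_e$. By (6), $\mathbb X^+g_0(x_e,\hat x_e)=-\mathbb Eg_0(x_e,\hat x_e)$. The left-hand side equals $f_0(x_e)-f_0(\mathcal R(\hat x_e))$, so (26) proves the last claim. ∎

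## IV. Discussion

### A. On the Proposed Conditions

The matrix in (19) is a principal submatrix of the one in (10). By Corollary 1, condition (19) is feasible with $\mathcal D_0(x)=(x,0)$ whenever [1, Theorem 2] applies. For that choice, (21) retains the term in $\beta$, which vanishes for linear systems.

The optimality statement (23) needs (19) with $\mathcal D_0=\mathcal D$. Theorem 1 with $\ell=0$ shows what this requires. Up to an arbitrarily small loss in the decay rate, it holds exactly when one quadratic function of $x-z$ is an incremental control Lyapunov function for every consistent system.

### B. Computational Complexity Analysis

Consider $\mathcal D_0(x)=(x,0)$ and a linear ROM with fixed $\hat A$, $\hat B$, and $\kappa$. Then (10) is a single linear matrix inequality of size $n+\ell+d$ in $(\Pi,R,\Gamma,\mu)$. Unlike in [1], neither its size nor the number of variables depends on $T$.

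Both (10) and (4) are invariant under the scaling $(\Pi,\mu,\Gamma)\mapsto(c\Pi,c\mu,\Gamma/c)$ with $c>0$. One may therefore impose $\Pi\preceq I$, fix a linear normalization of $R$, and minimize $\rho\max_{\hat U}|\hat u|^2+\eta$ with $\Gamma$ as in Corollary 1. This SDP minimizes the closeness bound itself for matched initial states.

For nonlinear $\mathcal D_0$, the conditions are convex in $(\Pi,\mu,\Gamma)$ but semi-infinite. If $\mathcal J$ lies in a polytope, it suffices to check the vertices with a constant $\mu$. This finite test can be conservative, and the number of vertices can be exponential.

### C. Underlying Limitations

We do not claim that the factor in (23) is sharp. It grows with $\chi$, $a/\kappa$, and $1/\theta$. Steep nonlinearities can make it large or make (19) infeasible for $b=0$. They can then be moved into $b$, at the price of losing (23). The necessity in Theorem 1 concerns certificates of the form (11), not arbitrary SFs. Input constraints, partial outputs, and the incomplete dictionaries of [1, Corollary 1] are not treated.

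## V. Case Study

We compare the two designs analytically on the system
$$
\dot x_1=-x_1+u,\qquad \dot x_2=-x_2+\sin x_1,\qquad \mathcal D(x)=(x_1,x_2,\sin x_1).
$$
Fix $\mathbb U$ and $\mathbb D$ such that $\mathbb H$ has full row rank. Let $\Lambda=\lambda I$, and let the true noise satisfy $\|\mathbb E\|^2\le\lambda/2$. By Remark 2, $\theta\ge1/2$.

### A. Linear ROMs

Let $X$ be compact and contain a point with $x_1=\pi/2$. Consider any solution of the SDP in [1], and apply (11) to the true system as in Corollary 1. Take $\xi=(1,0,0)$, and choose $e$ with $e_2=1$ and $(Pe)_1=0$. The left-hand side of (11) vanishes, so
$$
\eta\ge\gamma_1\ge\kappa e^\top Pe\ge\alpha\kappa.
$$
The bound (4) from [1] is thus at least one, for every noise level and every ROM input.

A scalar linear ROM also has a large actual error. Suppose that $\hat y=(\hat x,k\hat x)$ and that the ROM can rest at $\hat x=\pi/2$ and at $\hat x=\pi$. If the error stays below $\varepsilon$ forever at a rest point, averaging $\dot x_2$ over time gives $|\sin\hat x-k\hat x|\le\sqrt2\,\varepsilon$. The two rest points give $|k|\pi\le\sqrt2\,\varepsilon$ and $|1-k\pi/2|\le\sqrt2\,\varepsilon$. Hence $\varepsilon\ge\sqrt2/3$ for every interface function.

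### B. A Nonlinear ROM

Take $X=\mathbb R^2$, $b=0$, $\Pi=I$, and $\kappa=1$. In the limit $\lambda=0$, we have $\Omega=-\operatorname{diag}(\sigma,0)$ with $\sigma=\mathbb UQ\mathbb U^\top>0$. The second row of $F\,\partial\mathcal D(x)$ is then $[\cos x_1\ \ {-1}]$. The Schur complement of (19) is
$$
FJ+J^\top F^\top+I-\mu\operatorname{diag}(\sigma,0)+\mu^{-1}J^\top(\mathbb D\mathbb D^\top)^{-1}J.
$$
The first three terms are bounded, and their sum has $(2,2)$ entry $-1$. For a large constant $\mu$, the matrix is therefore negative definite uniformly on $\mathcal J$. By continuity, the same $\mu$ and a common $a$ work for all small $\lambda>0$.

At $\lambda=0$, the map $\mathcal R$ of Corollary 2 parameterizes the curve $x_2=\sin x_1$. Choose an interval $\hat X$ on which its first component covers $[-4,4]$. By (26), $\mathcal R$ depends continuously on the data, so this component still covers $[-\pi,\pi]$ for small $\lambda$. For this scalar ROM and matched initial states, (25) gives
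$$
|y(t)-\hat y(t)|\le c\,\big(\sqrt\lambda+|\hat u|_\infty\big),
$$
where $c$ does not depend on $\lambda$ or $\hat u$. The ratio of the bound in [1] to this bound is unbounded as $\lambda$ and $|\hat u|_\infty$ tend to zero.

The order $\sqrt\lambda$ cannot be improved. For any ROM resting at an output $z\ne0$, (16) and (22) give
$$
\sup_{t\ge0}\varepsilon^\star(t)\ge\frac{\sqrt{\theta\lambda}}{9a}\,|G\mathcal D(z)|>0.
$$

## VI. Conclusion

We characterized, up to an arbitrarily small margin, a class of quadratic SFs that contains those of [1, Theorem 2] and admits nonlinear ROMs. Under a contraction condition for the whole dictionary and a slack condition on the noise, an explicit static interface function is optimal up to a computable factor. This holds along every ROM trajectory, against inputs that know the future and the model of the least favorable consistent system. Open problems include the best possible factor and extensions to partial outputs and constrained inputs.
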